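# On the Completeness of Natural Reductions for Parameterized Programs without Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural reductions, introduced by Enea, Farzan and Klumpp, prune the interleavings of a parameterized program using atomic blocks and global sync-points. We ask what is lost by allowing only these two constructs, for programs without synchronization. We prove that for *every* Mazurkiewicz reduction $R$, there is a sound reduction made of atomic blocks and globally ordered phases whose threads only meet in combinations of control states that also occur in $R$. In general it may have infinitely many phases. If every loop contains an action that lies on a conflict cycle, and control states are taken to be program locations, a natural reduction of a finite unfolding of the thread template suffices. For such programs, it is NEXPTIME-complete to decide whether any reduction at all avoids a given finite set of combinations of actions and locations. Without the condition on loops, this problem is undecidable and finite unfoldings do not suffice.

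## 1 Introduction

A *reduction* of a concurrent program keeps enough interleavings to represent all others up to commutativity, so that a proof only has to deal with those that are kept. A program has many reductions, and the choice among them decides how simple the proof can be. Verification methods commit to a class of reductions in advance. Deductive verifiers use atomic blocks justified by Lipton's movers [11, 13]. Proofs of distributed protocols use communication-closed layers [4]. Algorithmic verifiers use sleep sets and lexicographic orders [7–9]. In each case, the reduction that a proof needs might lie outside the class.

Enea, Farzan and Klumpp [6] recently proposed *natural reductions* for parameterized programs, in which any number of threads run the same template. The user marks atomic blocks and inserts *sync-points*, at which all running threads wait for each other. For programs without synchronization, they decide in polynomial time whether such a proposal is sound. Their procedure is complete for the class, but this does not say whether the class itself is complete. A user might also want to insert semaphores, priorities, or barriers between some of the threads. The most useful reduction might have no syntactic description at all.

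We show that, in the same model, atomic blocks and phases can match all of these. We compare reductions by their *views*. A view records an action together with the locations of some other threads at the moment it is executed. Views index the proof obligations of a thread-modular proof, so a reduction with fewer views leaves fewer obligations. All of our results concern programs without synchronization and an arbitrary (semi-)commutativity relation.

- **Blocks and phases are complete (Theorem 4.2).** For every reduction $R$, computable or not, the paths of the template can be cut into atomic blocks and assigned to phases so that the result is sound and has only views of $R$. There may be infinitely many phases. Soundness follows from Lipton's rule applied within each phase. If $R$ is defined by forbidding views, the new reduction is a subset of $R$.
- **Natural reductions are complete when loops are pinned (Theorem 5.3).** A loop is *pinned* if it contains an action on a conflict cycle. For symmetric commutativity, this means that it contains a non-mover. If all loops are pinned, a natural reduction of a finite unfolding of the template suffices. A thread-modular proof that works for some reduction, and uses neither ghost state nor thread identifiers, then works for a natural one.
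- **The space of all reductions can then be searched (Theorem 6.1).** When loops are pinned, it is NEXPTIME-complete to decide whether some reduction avoids a given finite set of views. For arbitrary loops the problem is undecidable (Theorem 6.2), and Theorem 5.3 fails (Corollary 6.3).

The reason for completeness is the unbounded number of threads. A reduction must contain a representative for an enormous interleaving in which threads overlap in every possible way. By Ramsey's theorem, it treats a large subfamily of these threads uniformly. We show that a uniform treatment can only assign each action to a phase and attach it to one fixed action of its own thread. The actions of a phase that are attached to the same point form an atomic block.

The three longer proofs are sketched in the text and given in full in the appendix.

## 2 Parameterized Programs and Reductions

### 2.1 Parameterized Programs

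We use the model of [6] with the trivial synchronization alphabet. A program $P$ is given by a *thread template* $G$. This is a finite graph with locations $\mathbb L$, distinct initial and exit locations $\ell_{\mathsf{init}},\ell_{\mathsf{exit}}$, and edges labelled by actions from a set $\Sigma$. Each action labels exactly one edge. The *traces* $\mathcal T(G)$ are the labels of the paths from $\ell_{\mathsf{init}}$ to $\ell_{\mathsf{exit}}$, and every location lies on such a path.

An *interleaving over* $W\subseteq\mathcal T(G)$ is a finite word over $\Sigma\times\mathbb N$ in which every thread that occurs executes a trace from $W$. We write $\mathcal L(P)$ for the set of interleavings over $\mathcal T(G)$. A *sub-interleaving* is obtained by deleting some threads and renaming the others injectively.

### 2.2 Reductions

Fix a commutativity relation $I\subseteq\Sigma^2$, which need not be symmetric. Its complement $D$ is the set of *conflicts*. We say that $\tau'$ *covers* $\tau$, written $\tau\sqsubseteq\tau'$, if $\tau'$ results from $\tau$ by repeatedly replacing adjacent actions $a\,b$ of different threads by $b\,a$, where $(a,b)\in I$. A set $R\subseteq\mathcal L(P)$ is a *(Mazurkiewicz) reduction* if every interleaving of $P$ is covered by a member of $R$.

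**Observation 2.1.** *We have $\tau\sqsubseteq\tau'$ if and only if every thread has the same trace in both, and whenever an occurrence of $a$ precedes an occurrence of $b$ in $\tau$ with $(a,b)\in D$, it also does so in $\tau'$.*

Indeed, swaps preserve these conditions. Conversely, sorting $\tau$ into $\tau'$ by adjacent transpositions swaps only the pairs that are ordered differently, each of them once.

A *natural reduction* [6] is specified by marking subgraphs of the template as atomic blocks and inserting sync-points outside them. It consists of the interleavings in which no block is interrupted, and in which a thread passes a sync-point only together with all threads that have not terminated. It is *sound* if it is a reduction.

Which blocks can be marked depends on how the template is written, so we allow code duplication. A *finite unfolding* of $G$ is a template $H$ with a map $h$ from its actions to $\Sigma$ such that $h(\mathcal T(H))=\mathcal T(G)$. Commutativity is inherited along $h$. An unfolding may resolve a nondeterministic choice earlier than $G$ does. We identify a natural reduction of $H$ with its image under $h$. If it is sound for $H$, this image is a reduction of $P$, because every interleaving of $P$ lifts to $H$.

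### 2.3 Snapshots and Views

A *site* is a pair $(w,i)$ with $w\in\mathcal T(G)$ and $1\le i\le|w|$. Its action is $w_i$. A *position* is a pair $(v,j)$ with $v\in\mathcal T(G)$ and $0\le j\le|v|$. It describes a thread with trace $v$ that has executed $j$ actions, and so determines a location.

**Definition 2.2.** Let $e=(w,i)$ be a site and $C$ a finite multiset of positions. An interleaving has the *snapshot* $(e,C)$ if a thread with trace $w$ executes its $i$-th action while $|C|$ distinct other threads are at the positions $C$. Replacing $e$ by its action and each position by its location gives a *view*.

We write $\mathrm{Snap}(L)$ and $\mathrm{View}(L)$ for the snapshots and views of the members of $L$. Passing to a sub-interleaving creates no new snapshots.

For a set $B$ of snapshots or of views, let $R_B$ consist of the interleavings that have none of them. We call such sets *guarded*, and say that $L$ *avoids* $B$ if $L\subseteq R_B$. Some reduction avoids $B$ exactly if $R_B$ is a reduction. Forbidden views can express mutual exclusion, readers–writer exclusion, and priorities. Forbidden snapshots can also compare the loop counters of different threads.

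Views are what a thread-modular proof [12] sees of a reduction. Suppose that actions operate on global variables and on local variables of the executing thread. Let $\Phi$ be a conjunction of assertions about these variables and the threads' locations, each universally quantified over at most $k$ distinct threads. It does not mention thread identifiers or additional ghost state. A view $(a,C)$ with $|C|\le k$ gives the following *obligation*: in the instance consisting of the acting thread and $|C|$ threads at the locations $C$, the action $a$ preserves $\Phi$.

We call $\Phi$ *inductive on* $R$ if these obligations hold for the views of $R$. In that case $\Phi$ is preserved along every interleaving of $R$: to check an assertion for at most $k$ threads, restrict the state to them and the acting thread. The remaining conditions of a proof, that $\Phi$ holds initially and implies the postcondition, do not depend on $R$. If $B_\Phi$ is the finite set of views whose obligation fails, then $\Phi$ is inductive on $R$ exactly if $R$ avoids $B_\Phi$.

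## 3 Plans

We first describe blocks and phases trace by trace, without asking for a finite representation.

**Definition 3.1.** A *plan* $\pi$ for $W\subseteq\mathcal T(G)$ assigns a *phase* $\varphi(e)\in\mathbb Q$ to every site of $W$, nondecreasing along each trace. It also partitions each trace into *blocks* of consecutive sites of equal phase. The set $\mathcal N(\pi)$ consists of the interleavings over $W$ in which no block is interrupted and the phases never decrease.

For example, lock-step execution of a loop assigns phase $i$ to its $i$-th iteration.

We define movers relative to a phase. A site $e$ with action $a$ is a *right-mover* if $(a,b)\in I$ for the action $b$ of every site of phase $\varphi(e)$, including $e$ itself. It is a *left-mover* if $(b,a)\in I$ for all these $b$.

**Definition 3.2.** A plan is *admissible* if it satisfies the following conditions.

- **(A1)** If sites $e,f$ have actions $a,b$ with $(a,b)\in D$, then $\varphi(e)\le\varphi(f)$.
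- **(A2)** In no block does a site that is not a right-mover strictly precede a site that is not a left-mover.

Condition (A1) is a form of the layering of Elrad and Francez [4]. Condition (A2) is Lipton's rule [13] within one layer.

**Lemma 3.3.** *If $\pi$ is an admissible plan for $W$, then every interleaving over $W$ is covered by a member of $\mathcal N(\pi)$.*

*Proof.* Let the *pivot* of a block be its first site that is not a right-mover, or its last site if there is none. The sites before the pivot are right-movers. By (A2), those after it are left-movers.

Given $\tau$, sort its actions by phase, then by the place in $\tau$ of the pivot of their block, and then by program order. The result lies in $\mathcal N(\pi)$. Suppose that $e$ precedes $f$ in $\tau$ and their actions form a conflict. By (A1), $\varphi(e)\le\varphi(f)$. If the phases are equal, then $e$ is not a right-mover and $f$ is not a left-mover. So the pivot of $e$ is no later than $e$, and the pivot of $f$ is no earlier than $f$. In either case $e$ stays before $f$, and Observation 2.1 applies. ∎

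*Example 3.4.* Section 5 of [6] considers the traces $a$, $b_1b_2$ and $c$, with $D=\{(a,b_2),(b_1,c)\}$. It is sound to make $b_1b_2$ atomic, although Lipton's rule does not apply. The plan that puts the three traces into phases $1,2,3$, each as one block, is admissible.

A position $(v,j)$ is a *$q$-stop* if it is not in the interior of a block, all sites of $v$ up to $j$ have phase at most $q$, and all later sites have phase at least $q$.

**Lemma 3.5.** *For sites and positions of $W$, we have $(e,C)\in\mathrm{Snap}(\mathcal N(\pi))$ if and only if every member of $C$ is a $\varphi(e)$-stop.*

*Proof.* Necessity follows from the definition of $\mathcal N(\pi)$. For sufficiency, let $q=\varphi(e)$, and take one thread for $e$ and one for each member of $C$. Run all blocks of phase below $q$ in the order of their phases. Advance each thread of $C$ to its stop. Then run the phase-$q$ blocks of the thread of $e$, and finally all remaining blocks in the order of their phases. ∎

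## 4 On the Completeness of Plans

The main step is to find a uniform sorting rule inside an arbitrary reduction. An *anchoring* of a finite set $W\subseteq\mathcal T(G)$ consists of

- a phase $\varphi(e)\in\mathbb N$ for each site,
- a sign $s(q)\in\{+1,-1\}$ for each phase, and
- an *anchor* $\alpha(w,i)\in\{1,\dots,|w|\}$ for each site,

such that the pairs $\big(\varphi(e),\,s(\varphi(e))\cdot\alpha(e)\big)$ are lexicographically nondecreasing along each trace.

Let $\tau$ be an interleaving over $W$. If a thread with trace $w$ occupies the places $x_1<\dots<x_{|w|}$ of $\tau$, its occurrence of a site $e$ receives the key
$$\big(\varphi(e),\ s(\varphi(e))\cdot x_{\alpha(e)}\big).$$
Let $\kappa(\tau)$ be the result of sorting $\tau$ lexicographically by these keys. Ties occur only within a thread and are broken by program order.

**Proposition 4.1.** *Let $R$ be a reduction and let $W\subseteq\mathcal T(G)$ be finite. There is an anchoring of $W$ such that, for every interleaving $\tau$ over $W$, the interleaving $\kappa(\tau)$ covers $\tau$ and is a sub-interleaving of a member of $R$.*

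*Proof (sketch; see Appendix A).* Take one thread for every trace in $W$ and every increasing assignment of times in $\{1,\dots,N\}$ to its actions. Choose a representative in $R$ of the resulting interleaving. By Ramsey's theorem, on a large set of times, the order of two actions in the representative depends only on their sites and on how the times of their threads compare. Letting $N$ grow yields such an order for rational times. Any linear order of this kind compares actions first by a phase and then by one of the times of their threads. ∎

**Theorem 4.2.** *For every reduction $R$ of a program without synchronization, there is an admissible plan $\pi$ for $\mathcal T(G)$ with*
$$\mathrm{Snap}(\mathcal N(\pi))\subseteq\mathrm{Snap}(R).$$
*In particular, $\mathcal N(\pi)$ is a reduction and has only views of $R$.*

*Proof.* First let $W$ be finite, and take the anchoring of Proposition 4.1. Define $\pi$ by keeping its phases and letting the blocks be the maximal runs of sites with equal phase and equal anchor.

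*Admissibility.* Let $e=(w,i)$ and $f=(v,j)$ with $(w_i,v_j)\in D$. Consider two threads with traces $w$ and $v$. Whenever $e$ precedes $f$ in an interleaving $\tau$ of these threads, it also does so in $\kappa(\tau)$, and thus has the smaller key. Running all of $w$ before all of $v$ shows $\varphi(e)\le\varphi(f)$, which is (A1). Suppose that the phases are equal.

- The same interleaving shows that their sign is $+1$.
- Running all of $v$ directly after the $i$-th action of $w$ shows $\alpha(e)\le i$.
- Running all of $w$ directly before the $j$-th action of $v$ shows $\alpha(f)\ge j$.

Thus, in a block with anchor $\alpha$, a site that is not a right-mover has index at least $\alpha$, and a site that is not a left-mover has index at most $\alpha$. This gives (A2).

*Snapshots.* Let $(e,C)$ be a snapshot of $\mathcal N(\pi)$, and put $q=\varphi(e)$ and $s=s(q)$. We build $\tau$ by assigning rational times to actions. The thread of $e$ executes its $i$-th action at time $i-\alpha(e)$, so the anchor of $e$ has time $0$.

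Each $(v,j)\in C$ is a $q$-stop, by Lemma 3.5. The integers $s\,\alpha(f)$ are nondecreasing along the phase-$q$ sites $f$ of $v$, and increase strictly between blocks. So there is a non-integer rational $\theta$ that lies above these integers for the sites up to $j$, and below them for the later sites. Choose different fractional parts of $\theta$ for the different members of $C$. Add a thread that executes the $i$-th action of $v$ at time $i-s\theta$.

All times are distinct, so they define an interleaving $\tau$. For a phase-$q$ site $f$ of the added thread, $s$ times the time of its anchor is $s\,\alpha(f)-\theta$. This is negative exactly for the sites up to $j$. Hence exactly the first $j$ actions of this thread precede $e$ in $\kappa(\tau)$. So $(e,C)$ is a snapshot of $\kappa(\tau)$, and therefore of $R$.

*All traces.* Call a plan *good* if it is admissible and $\mathcal N(\pi)$ has only snapshots of $R$. For each $n$, the traces of length at most $n$ have a good plan, and only finitely many up to order-preserving renaming of phases. Restricting a good plan to fewer traces keeps it good. By König's lemma, there is a sequence of good plans, one for each $n$, each extending the previous one. Its union defines blocks and a countable linear order of phases, which embeds into $\mathbb Q$. Each instance of (A1) or (A2), and each interleaving, involves finitely many traces. So the union is good. ∎

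For guarded sets, the theorem gives an inclusion of languages. Layering together with Lipton's rule is therefore a complete proof rule for their soundness.

**Corollary 4.3.** *A guarded set is a reduction if and only if it contains $\mathcal N(\pi)$ for some admissible plan $\pi$ for $\mathcal T(G)$.*

*Proof.* If $R_B$ is a reduction, the plan of Theorem 4.2 avoids $B$. The converse is Lemma 3.3. ∎

As an application, consider reductions specified by inserting locks or semaphores. Let $L_1,\dots,L_r$ be sets of locations other than $\ell_{\mathsf{init}}$ and $\ell_{\mathsf{exit}}$, with capacities $k_1,\dots,k_r\ge1$. The sets may overlap. Let $R_{\mathsf{cap}}$ consist of the interleavings that never have more than $k_i$ threads in $L_i$. Let $R_{\mathsf{at}}$ consist of those in which no thread acts while another is in $L=\bigcup_i L_i$.

**Corollary 4.4.** *$R_{\mathsf{cap}}$ is a reduction if and only if $R_{\mathsf{at}}$ is. This is decidable in polynomial time.*

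*Proof.* One direction follows from $R_{\mathsf{at}}\subseteq R_{\mathsf{cap}}$. For the other, apply Theorem 4.2 to $R_{\mathsf{cap}}$. If a snapshot of $\mathcal N(\pi)$ had a position in $L_i$, Lemma 3.5 would give a snapshot with $k_i+1$ copies of that position. But $R_{\mathsf{cap}}$ has no such snapshot. Hence $\mathcal N(\pi)\subseteq R_{\mathsf{at}}$.

For the complexity, unfold $G$ using one atomic block for each pair of locations outside $L$. The block contains copies of the nonempty paths between them whose inner locations lie in $L$, and is omitted if there are none. The unfolding has polynomial size, and each trace has exactly one lift. So its blocks are sound exactly if $R_{\mathsf{at}}$ is a reduction. Soundness of atomic blocks without synchronization is decidable in polynomial time [6, Theorem 4.5]. ∎

*Example 4.5.* Let $ab$ be the only trace, and let all actions commute.

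Both constructs are needed. The reduction that runs the threads one after another can only be matched by a plan with the block $ab$. The reduction that runs every $a$ before every $b$ can only be matched by a plan with two phases.

Corollary 4.3 also needs its hypothesis. Consider the reduction that runs all the $a$'s and then all the $b$'s in the same order of threads. It contains no $\mathcal N(\pi)$, since a plan cannot remember an order of threads.

## 5 From Plans to Natural Reductions

The plan of Theorem 4.2 may spread the iterations of a loop over infinitely many phases. Conflicts inside the loop prevent this. As in [6], we write $(a,b)\in\mathsf{po}$ if $a=b$ or $a$ occurs before $b$ in some trace.

**Definition 5.1.** An action $a$ is *pinned* if it lies on a conflict cycle, that is, $(a,a)\in D\circ(\mathsf{po}\circ D)^*$. A program has *pinned loops* if every cycle of its template contains a pinned action.

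An action is pinned if it conflicts with itself, or in both directions with another action. This is typical of accesses to a shared variable that is written somewhere. For symmetric $I$, the pinned actions are exactly those that conflict with some action. Loop-free programs have pinned loops for every $I$.

Let $n_G=(9|\Sigma|+1)\,|\mathbb L|$, and let $W_G$ be the set of traces of length at most $n_G$.

**Proposition 5.2.** *Let $P$ have pinned loops, and let $\pi$ be an admissible plan for $W_G$. There is a sound natural reduction $N$ of a finite unfolding of $G$, of size $2^{\mathrm{poly}(|G|)}$, with $\mathrm{View}(N)\subseteq\mathrm{View}(\mathcal N(\pi))$.*

*Proof (sketch; see Appendix B).* For each phase, record its actions and the locations of its stops. A pinned action belongs to only one phase, so everything between two of its occurrences stays in that phase. Within a phase, (A2) can be checked with one bit of memory. A pumping argument then cuts every long trace into blocks that use only the recorded actions and stops. The unfolding guesses this decomposition. ∎

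**Theorem 5.3.** *Let $P$ be a program without synchronization that has pinned loops. For every reduction $R$ of $P$, there is a sound natural reduction $N$ of a finite unfolding of $G$ with $\mathrm{View}(N)\subseteq\mathrm{View}(R)$.*

*Proof.* Restrict the plan of Theorem 4.2 to $W_G$ and apply Proposition 5.2. ∎

**Corollary 5.4.** *Under the same assumptions, every assertion $\Phi$ as in Section 2.3 that is inductive on $R$ is inductive on $N$.*

The reduction $N$ depends only on $R$. It serves all such assertions, with any number of quantifiers.

## 6 Deciding the Existence of a Reduction

The *avoidance problem* takes a template $G$, a relation $I$ and a finite set $B$ of views. It asks whether some reduction avoids $B$. Equivalently, it asks whether the user-specified set $R_B$ is a reduction. For $B=B_\Phi$, it asks whether any reduction makes the candidate invariant $\Phi$ inductive.

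**Theorem 6.1.** *For programs without synchronization that have pinned loops, the avoidance problem is NEXPTIME-complete.*

*Proof of the upper bound.* The set $W_G$ has exponentially many sites. Guess a plan $\pi$ for it and check that it is admissible. Then check that, for each $(a,C)\in B$ and each phase $q$ containing $a$, some location in $C$ is not the location of a $q$-stop. By Lemma 3.5, this says that $\mathcal N(\pi)$ avoids $B$.

If some reduction avoids $B$, Theorem 4.2 provides such a plan. Conversely, Proposition 5.2 turns such a plan into a sound natural reduction that avoids $B$. ∎

The lower bound is the second part of the next theorem.

**Theorem 6.2.** *For arbitrary templates without synchronization, the avoidance problem is $\Pi^0_1$-complete. For loop-free templates, it is NEXPTIME-hard. Both lower bounds hold even if all actions commute and $|C|=1$ for every $(a,C)\in B$.*

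*Proof (sketch; see Appendix C).* The forbidden views make all threads read a common word, which each thread matches against a pattern determined by its trace. The patterns force this word to encode a tiling. Unary addresses need loops and describe a tiling of the quadrant. Binary addresses need no loops and describe a tiling of an exponentially large square. ∎

**Corollary 6.3.** *Theorem 5.3 is false without the assumption of pinned loops.*

*Proof.* Otherwise, an instance from Theorem 6.2 would be positive exactly if some sound natural reduction of a finite unfolding avoids $B$. The candidates can be enumerated, and all of them are sound when all actions commute. We can decide whether a candidate avoids $B$: the views in $B$ involve two threads, natural reductions are closed under sub-interleavings, and their interleavings of two fixed threads form an effectively regular language. So the positive instances would be recursively enumerable, contradicting $\Pi^0_1$-hardness. ∎

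## 7 Related Work

The model and the class of natural reductions are due to Enea, Farzan and Klumpp [6], who study the soundness of a given member of the class. They also show that mover types computed against the whole program do not characterize soundness. Corollary 4.3 is consistent with this, since it computes movers within each phase.

Farzan and Vandikas [8, 9] search for a reduction and a proof together. They show that it is undecidable whether a proof given as a regular language covers some reduction [8, Section 6], and therefore search among sleep-set reductions. Theorem 6.1 ranges over all reductions, but for parameterized programs and a different form of proof. Farzan, Klumpp and Podelski [7] construct lexicographic reductions of parameterized programs. Their invariants may use thread identifiers and the variables that encode the reduction, and Corollary 5.4 does not cover such invariants. Our views follow thread-modular proofs [12] and view abstraction [1].

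Recent extensions of reduction treat structured concurrency [10] and commutativity between actions and trace fragments [16]. Both lie outside our model. Papadimitriou [17] characterizes the sets of schedules of two transactions that locks can enforce. Černý et al. [3] synthesize synchronization using inclusion up to commutativity.

The use of Ramsey's theorem [19] to obtain order-invariant behaviour is familiar from distributed computing [14]. The lexicographic form of invariant orders on tuples goes back to Leeb and to Nešetřil, Prömel, Rödl and Voigt; see [15]. Step 2 of Appendix A is the Rational Domination Lemma of Bojańczyk, Kiefer and Lhote [2, Lemma 14], for which we include a proof. Our contribution is to apply these ideas to reductions and to derive blocks, phases and mover conditions from the resulting order.

## 8 Conclusion

For parameterized programs without synchronization, every reduction can be matched in its snapshots by atomic blocks and possibly infinitely many phases. When loops are pinned, natural reductions of finite unfoldings match every reduction in its views, and the avoidance problem is decidable. For thread-modular proofs of the form considered here, a verifier for such programs needs no further reduction constructs, although they might give shorter specifications.

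Two questions remain open. One is which further constructs are needed for proofs that compare thread identifiers. The other is which synchronization mechanisms admit a version of Proposition 4.1, whose proof uses that threads can overlap in every possible way.

## A Proof of Proposition 4.1

We use the finite Ramsey theorem: for all $r,c,h$, there is an $N$ such that every colouring of the $r$-subsets of $\{1,\dots,N\}$ with $c$ colours is constant on the $r$-subsets of some $h$-element set.

Let $m$ bound the lengths of the traces in $W$. A *timed thread* is a pair $(w,x)$, where $w\in W$ and $x=(x_1<\dots<x_{|w|})$ is a tuple of rationals. Its *events* are the pairs $(e,x)$, where $e$ is a site of $w$. The *type* of a pair of events $(e,x),(f,y)$ consists of $e$, $f$ and the outcomes of all comparisons between entries of $x$ and $y$. There are finitely many types.

**Step 1: An invariant order.** We construct a strict linear order $\prec$ on all events with the following properties.

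1. Whether $(e,x)\prec(f,y)$ depends only on the type of the pair.
2. Listing the events of finitely many timed threads by $\prec$ respects program order and gives a sub-interleaving of a member of $R$.
3. If $e=(w,i)$, $f=(v,j)$, $(w_i,v_j)\in D$ and $x_i<y_j$, then $(e,x)\prec(f,y)$.

For each $N$, take all timed threads with times in $\{1,\dots,N\}$. List their events $((w,i),x)$ by increasing $x_i$, breaking ties arbitrarily. As there is no synchronization, this is an interleaving of $P$. Choose $\rho_N\in R$ that covers it.

Let $A$ be a $2m$-subset of $\{1,\dots,N\}$. Each type has exactly one instance whose times together form an initial segment of $A$. Colour $A$ by the set of types for which the first event of this instance precedes the second in $\rho_N$.

For each $h$, Ramsey's theorem gives an $N$ and a monochromatic set of size $h+2m$. Let $H$ consist of its $h$ smallest elements. For any pair of events with times in $H$, these times form an initial segment of a $2m$-subset of the monochromatic set. So the first event precedes the second in $\rho_N$ exactly if their type belongs to the colour.

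Some colour $K$ occurs for infinitely many $h$. Define $(e,x)\prec(f,y)$ to hold if the type of the pair is in $K$. This gives property 1. The times of finitely many timed threads can be mapped increasingly into a set $H$ of colour $K$, and then $\prec$ agrees with the order of $\rho_N$. Hence $\prec$ is a strict linear order with property 2. Property 3 follows from Observation 2.1.

**Step 2: One site.** Fix a site $e=(w,i)$ and let $d=|w|$. We find an index $\alpha(e)$ and a sign $s_e$ such that
$$s_e\,x_{\alpha(e)}<s_e\,y_{\alpha(e)}\quad\Longrightarrow\quad(e,x)\prec(e,y).\tag{A.1}$$

Let $z\in\mathbb Q^d$ be nonzero. If $\varepsilon>0$ is small compared with the gaps between the entries of $x$, the type of $(e,x),(e,x+\varepsilon z)$ depends only on the signs of the entries of $z$. Call $z$ *rising* if $(e,x)\prec(e,x+\varepsilon z)$, and *falling* otherwise. Exactly one of $z$ and $-z$ is falling. By transitivity, a sum of falling vectors is nonzero and falling.

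We claim that, for some index $j$ and sign $s$, every $z$ with $s z_j>0$ is rising. Otherwise, for every $j$ and $s$, there is a falling vector $z^{j,s}$ whose $j$-th entry has sign $s$. Since only signs matter, we may take this entry to be $s$ and all other entries to have absolute value below $1/d$. Then $\sum_j z^{j,s}$ is falling, and all its entries have sign $s$. So both $(1,\dots,1)$ and $(-1,\dots,-1)$ are falling, a contradiction.

Put $\alpha(e)=j$ and $s_e=s$. If $s x_j<s y_j$, then $y-x$ is rising. The segment from $x$ to $y$ consists of increasing tuples whose gaps are bounded away from zero. Dividing it into sufficiently small equal steps gives (A.1).

**Step 3: Two sites.** Call $x_{\alpha(e)}$ the *anchor time* of the event $(e,x)$. Write $e\le f$ if some event of $e$ precedes some event of $f$. This relation is total and reflexive.

Suppose that $e\le f$, witnessed by events with anchor times $u_0$ and $v_0$. Take any $u,v$ with $s_eu<s_eu_0$ and $s_fv>s_fv_0$. By (A.1), every $e$-event with anchor time $u$ precedes every $f$-event with anchor time $v$. Increasing affine maps preserve types, so the same holds for all anchor times that compare as $u$ and $v$ do. There are two cases.

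- If $s_e\ne s_f$, then $u$ and $v$ range over rays in the same direction. All three comparisons are possible, so every $e$-event precedes every $f$-event.
- If $s_e=s_f=s$, we can choose $su<sv$. So $(e,x)\prec(f,y)$ whenever $s\,x_{\alpha(e)}<s\,y_{\alpha(f)}$.

In both cases, every $f$-event is preceded by some $e$-event. Hence $\le$ is transitive. Let $\varphi(e)$ be the rank of the class of $e$ in this total preorder.

If $\varphi(e)<\varphi(f)$, every $e$-event precedes every $f$-event. If $\varphi(e)=\varphi(f)$, the first case is impossible. So the sites of a phase $q$ have a common sign $s(q)$, and the second case applies. Altogether, an event precedes another whenever its key $\big(\varphi(e),\,s(\varphi(e))\,x_{\alpha(e)}\big)$ is lexicographically smaller.

**Step 4: The anchoring.** By property 2, keys cannot decrease along a timed thread. So $(\varphi,s,\alpha)$ is an anchoring. Given $\tau$, time each thread by the places it occupies in $\tau$. Listing the events by $\prec$ then gives exactly $\kappa(\tau)$. By property 2, this is a sub-interleaving of a member of $R$. By property 3 and Observation 2.1, it covers $\tau$. ∎

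## B Proof of Proposition 5.2

Number the phases of $\pi$ as $1,\dots,p$. Then $p$ is at most the number of sites of $W_G$. Let $A_q$ be the set of actions of the sites of phase $q$, and let $Y_q$ be the set of locations of the $q$-stops. Condition (A1) and Lemma 3.5 give two facts.

- **(B1)** If $a\in A_q$, $b\in A_r$ and $(a,b)\in D$, then $q\le r$.
- **(B2)** If $a\in A_q$ and $C$ is a finite multiset over $Y_q$, then $(a,C)\in\mathrm{View}(\mathcal N(\pi))$.

**Pinned actions have one phase.** Every $(b,c)\in\mathsf{po}$ is witnessed by a trace of length at most $3|\mathbb L|\le n_G$. So $b\in A_r$ and $c\in A_{r'}$ for some $r\le r'$. In particular, every action has a phase.

Let $a\in A_q\cap A_{q'}$ be pinned. Follow its conflict cycle, using (B1) at each conflict and the preceding inequality at each $\mathsf{po}$-step. This gives $q\le q'$, and by symmetry $q=q'$.

**Routes.** Call $a\in A_q$ a *$q$-right-mover* if $\{a\}\times A_q\subseteq I$, and a *$q$-left-mover* if $A_q\times\{a\}\subseteq I$. We use three further notions.

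- A *$q$-block* is a nonempty path from $Y_q$ to $Y_q$, with actions in $A_q$, in which no action that is not a $q$-right-mover strictly precedes one that is not a $q$-left-mover.
- A *$q$-segment* is a path from $Y_q$ to $Y_q$ that is a concatenation of zero or more $q$-blocks.
- A *route* for a trace is a factorization into a $1$-segment, a $2$-segment, and so on up to a $p$-segment.

By (A2), the plan gives a route for every trace in $W_G$.

Cutting a $q$-block at an inner location in $Y_q$ yields two $q$-blocks. Hence a path from $Y_q$ to $Y_q$ is a $q$-segment exactly if the following monitor does not reject it. The monitor has one bit, initially $0$, and processes an action $a$ as follows.

1. Reject if $a\notin A_q$, or if the bit is $1$ and $a$ is not a $q$-left-mover.
2. Set the bit to $1$ if $a$ is not a $q$-right-mover.
3. Reset the bit to $0$ if the target of $a$ lies in $Y_q$.

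The *effect* of a path is the induced map $\{0,1\}\to\{0,1,\mathsf{reject}\}$. There are at most nine effects.

**Every trace has a route.** Otherwise, let $w$ be a shortest trace without one, so that $|w|>n_G$. A path without pinned actions repeats no location. If every pinned action occurred at most nine times in $w$, we would have
$$|w|\le 9|\Sigma|+(9|\Sigma|+1)(|\mathbb L|-1)<n_G.$$
So some pinned action $a$ occurs at least ten times. Let $q$ be its phase, and write $w=u\,c_1\cdots c_9\,a\,v$, where each $c_i$ is a closed path beginning with $a$.

Two of the ten paths $c_1\cdots c_i$, for $0\le i\le9$, have the same effect for phase $q$. Deleting the factors between them turns $c=c_1\cdots c_9$ into a shorter closed path $c'$ with the same effect. By minimality, $u\,c'a\,v$ has a route. The factor $c'a$ begins and ends with $a$, so it lies in the $q$-segment. Replacing $c'$ by $c$ leaves a $q$-segment. This gives a route for $w$, a contradiction.

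**The unfolding.** Take the locations $(y,q)$ with $y\in Y_q$, and a fresh exit location. The initial location is $(\ell_{\mathsf{init}},1)$.

Suppose that $q\le r$, that $y\in Y_q\cap\dots\cap Y_r$, and that there is an $r$-block from $y$ to $y'$. Connect $(y,q)$ to $(y',r)$ by $r-q$ sync-points followed by an atomic block. The body of this block consists of fresh copies of actions and accepts exactly the $r$-blocks from $y$ to $y'$. It is obtained from the product of $G$ with one bit, using separate entry and exit locations. If $y'=\ell_{\mathsf{exit}}\in Y_r\cap\dots\cap Y_p$, add a second copy of the connection that leads to the fresh exit.

Remove all locations that lie on no complete path. Ignoring the sync-points gives a template $H$ of size $2^{\mathrm{poly}(|G|)}$. Its traces project to traces of $G$, and every trace of $G$ lifts along a route. So $H$ is a finite unfolding. Let $N$ be the natural reduction just specified.

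A thread executes an $r$-block after exactly $r-1$ sync-points. Thus $N=\mathcal N(\pi')$ for the plan $\pi'$ on $\mathcal T(H)$ that has these blocks and gives them phase $r$. This plan satisfies (A1) by (B1), and (A2) by the definition of an $r$-block. By Lemma 3.3, $N$ is sound.

When an action of phase $r$ is executed in $N$, every other thread is outside a block. Its previous block, if any, has phase at most $r$. Its next block, if any, has phase at least $r$. By construction, its location therefore lies in $Y_r$. Now (B2) gives $\mathrm{View}(N)\subseteq\mathrm{View}(\mathcal N(\pi))$. ∎

## C Proof of Theorem 6.2

An instance is negative exactly if some interleaving is covered by no member of $R_B$. Each interleaving has finitely many reorderings, so the problem is in $\Pi^0_1$. For the lower bounds, we pass through a problem about words.

### C.1 From Patterns to Views

A *pattern* over an alphabet $\Gamma$ is an expression $S_1^*c_1\cdots S_m^*c_m$ with $S_i\subseteq\Gamma$ and $c_i\in\Gamma$. We omit $S_i^*$ if $S_i$ is empty. A word *matches* the pattern if one of its prefixes belongs to this language.

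A *pattern automaton* is a trim nondeterministic finite automaton with transitions labelled by pairs $(S,c)$, whose accepting runs all begin with the same transition $d_0$. Each accepting run spells a pattern. The automaton is *consistent* if every finite set of its patterns is matched by a common word.

**Lemma C.1.** *Consistency reduces in polynomial time to the avoidance problem with $I=\Sigma^2$ and $|C|=1$ for all $(a,C)\in B$. Acyclic automata yield loop-free templates.*

*Proof.* For each transition $d$, with label $(S_d,c_d)$, introduce the path
$$\mathsf{wait}_d\xrightarrow{\ \mathsf{enter}_d\ }\mathsf{in}_d\xrightarrow{\ \mathsf{do}_d\ }\mathsf{out}_d .$$
Add a fresh $\mathsf{leave}$ action from $\mathsf{out}_d$ to $\mathsf{wait}_{d'}$ whenever $d'$ can follow $d$. Add one from $\mathsf{out}_d$ to $\ell_{\mathsf{exit}}$ if $d$ ends in an accepting state. With $\ell_{\mathsf{init}}=\mathsf{wait}_{d_0}$, the traces correspond to the accepting runs. The set $B$ forbids

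1. an $\mathsf{enter}$ action while another thread is at an $\mathsf{out}$ location;
2. a $\mathsf{leave}$ action while another thread is at an $\mathsf{in}$ location;
3. $\mathsf{do}_d$ while another thread is at $\mathsf{out}_{d'}$ with $c_{d'}\ne c_d$, or at $\mathsf{wait}_{d'}$ with $c_d\notin S_{d'}$.

Since all actions commute, $R_B$ is a reduction exactly if every finite family of traces has an interleaving in $R_B$. We show that a family has one exactly if its patterns have a common match.

Given a common word, fix a match for each thread and process the word letter by letter. The threads that match the current letter with an explicit letter $c_d$ all enter, then all execute $\mathsf{do}$, and then all leave. This avoids $B$.

Conversely, take an interleaving in $R_B$. Its $\mathsf{enter}$ and $\mathsf{leave}$ actions split into maximal *rounds* of the form $\mathsf{enter}^+\mathsf{leave}^+$. At the start of a round, every thread is at a $\mathsf{wait}$ location or has terminated. This is clear for the first round. For later rounds, it follows from rule 2 at the preceding $\mathsf{leave}$ and rule 1 at the first $\mathsf{enter}$.

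A thread enters at most once in a round. By rule 2, all entering threads execute $\mathsf{do}$ before the first $\mathsf{leave}$. At the last of these $\mathsf{do}$ actions, the other entering threads are at $\mathsf{out}$ locations. By rule 3, all entering threads have the same letter $c$, and $c\in S_{d'}$ for every thread at a location $\mathsf{wait}_{d'}$. So the sequence of the letters of the rounds matches the pattern of every thread. ∎

### C.2 From Tilings to Patterns

A tiling instance consists of tiles $1,\dots,k$, a set $F$ of forbidden $2\times2$ blocks, and a size $n\in\{2,3,\dots\}\cup\{\infty\}$. It asks for tiles $t(j,m)$, for $0\le j,m<n$, such that $t(0,0)=1$ and no block from $F$ occurs. This problem is $\Pi^0_1$-complete for $n=\infty$, and NEXPTIME-complete for finite $n$ written in binary [5, 18]. The usual horizontal and vertical constraints are special cases of forbidden blocks.

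**Addresses.** We define a sequence $z_1z_2\cdots$ and words $\mathrm{addr}(j)$.

- For $n=\infty$, let $z_j=0$ and $\mathrm{addr}(j)=0^j$.
- For finite $n$, let $z_j$ be the exponent of the largest power of two dividing $j$. Let $\mathrm{addr}(j)$ list the indices of the $1$-bits of $j$ in decreasing order.

In both cases, the leftmost embedding of $\mathrm{addr}(j)$ as a subsequence of $z_1z_2\cdots$ ends at index $j$. In the binary case, this holds because after an index divisible by $2^{i+1}$, the next occurrence of $i$ comes $2^i$ places later.

**Grid words.** The alphabet $\Gamma$ contains

- the symbols $\vdash$, $\#$, $\star$ and $\diamond$;
- row and column separators $\mathsf r_z$ and $\mathsf c_z$, for each value $z=z_j$ with $j\le n+1$;
- letters $\mathsf R_j$ and $\mathsf C_m$, and tile letters $[t]_{j,m}$, whose subscripts are all read modulo $2$.

A *grid word* of size $N$ has the form ${\vdash}\,\mathit{row}_0\cdots\mathit{row}_N$, where
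$$\mathit{row}_j=\mathsf R_j\ \#\ \mathit{cell}_{j,0}\cdots\mathit{cell}_{j,N}\ \lambda_j\ \mathsf r_{z_{j+1}} .$$
Here $\lambda_j\in\Lambda^*$ is arbitrary, and $\Lambda$ consists of all letters except $\#$, $\mathsf R_0$, $\mathsf R_1$ and the row separators. The word $\mathit{cell}_{j,m}$ is
$$\mathsf C_m\ [1]_{j,m}\,{\diamond}\ \cdots\ [k]_{j,m}\,{\diamond}\ \mathsf c_{z_{m+1}}$$
with a single $\star$ inserted directly before one tile letter. That letter defines the tile $t(j,m)$.

**Patterns.** Define
$$\mathrm{ROW}_j={\vdash}\prod_{z\in\mathrm{addr}(j)}\big((\Gamma\setminus\{\mathsf r_z\})^*\,\mathsf r_z\big)\ \mathsf R_j,\qquad
\mathrm{COL}_m=\#\prod_{z\in\mathrm{addr}(m)}\big((\Gamma\setminus\{\mathsf c_z\})^*\,\mathsf c_z\big)\ \mathsf C_m .$$
From a given starting point, each of these can be matched in at most one way. Let $\Theta$ consist of $\diamond$ and the tile letters. For all natural numbers $j,m\le n$, take the patterns

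- **(P1)** $\mathrm{ROW}_j\ \#\ \Lambda^*\ \mathsf r_{z_{j+1}}$,
- **(P2)** $\mathrm{ROW}_j\ \mathrm{COL}_m\ \{\star\}^*[1]_{j,m}\,{\diamond}\ \cdots\ \{\star\}^*[k]_{j,m}\,{\diamond}\ \mathsf c_{z_{m+1}}$,
- **(P3)** $\mathrm{ROW}_j\ \mathrm{COL}_m\ \Theta^*\,{\star}\ \Theta^*\,\mathsf c_{z_{m+1}}$,
- **(P4)** $\mathrm{ROW}_0\ \mathrm{COL}_0\ {\star}$.

For $j,m\le n-2$ and each block $b=(b_{\delta\epsilon})_{\delta,\epsilon\in\{0,1\}}$ in $F$, also take

- **(P5)** $\mathrm{ROW}_j\ (\Gamma\setminus\{\mathsf R_j\})^*\ \mathrm{COL}_m\ (\Gamma\setminus\{\mathsf C_m\})^*\,{\star}\ X^*\,{\diamond}$,

where $X$ contains all tile letters except the four letters $[b_{\delta\epsilon}]_{j+\delta,\,m+\epsilon}$.

These patterns are generated by a pattern automaton of polynomial size, whose first transition reads $\vdash$. After producing an address for $j$, it needs to remember only $j\bmod 2$ and $z_{j+1}$, and likewise for $m$. For $n=\infty$, a cycle of length two produces the addresses. For finite $n$, the automaton guesses the bits from the most significant one downwards. It compares them with the bound $n$ or $n-2$, and counts the trailing ones, whose number is $z_{j+1}$. This automaton is acyclic.

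**Correctness.** Fix a finite $N$ with $2\le N\le n$. We claim that a word matches (P1)–(P3) for all $j,m\le N$ exactly if it begins with a grid word of size $N$. A grid word matches them by the property of addresses.

Conversely, (P1) and induction on $j$ show that the word begins with $\vdash$ and $N+1$ consecutive rows of the form $\mathsf R_j\,\#\,\Lambda^*\,\mathsf r_{z_{j+1}}$. Indeed, once the first $j$ rows have this form, the address of $j$ leads exactly to their end. Within each row, (P2) and induction on $m$ give $N+1$ consecutive cells in the same way. Finally, (P3) forces exactly one $\star$ in each cell.

On such a word, (P4) says that $t(0,0)=1$. Consider (P5) for $j,m\le N-2$.

1. After $\mathrm{ROW}_j$, the next letter $\mathsf R_j$ begins row $j+2$. So the $\#$ that begins $\mathrm{COL}_m$ can be matched exactly in row $j$ or row $j+1$.
2. Then $\mathrm{COL}_m$ leads to cell $m$ of the chosen row. The next letter $\mathsf C_m$ begins cell $m+2$. So $\star$ can be matched exactly in cell $m$ or cell $m+1$.
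3. The match succeeds exactly if the tile letter after this $\star$ lies in $X$.

The four cells have different pairs of parities. Hence (P5) is matched exactly if the block at $(j,m)$ differs from $b$.

It follows that (P1)–(P4) for $j,m\le N$ and (P5) for $j,m\le N-2$ have a common match exactly if the $N\times N$ square can be tiled. The tiles in row $N$ and column $N$ are unconstrained. For finite $n$, take $N=n$. For $n=\infty$, every finite set of patterns lies in one of these families, and by König's lemma all finite squares can be tiled exactly if the quadrant can.

So the automaton is consistent exactly if the tiling instance is positive. Lemma C.1 now gives both lower bounds. ∎
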